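# Optimal Control of a Subdiffusion Model on Arbitrary Time Meshes: Sharp Stability and Regularization-Uniform Convergence of the Forward–Backward L1 Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the L1 scheme applied forward to the state and backward to the adjoint of a distributed subdiffusion control problem of order $0<\alpha<1$, with time-independent self-adjoint diffusion and no control constraints. We prove that the coupled scheme is uniquely solvable on every time mesh, and we determine its maximum-in-time stability constant up to factors depending only on $\alpha$. As the regularization parameter $\sigma$ tends to zero, this constant is $O(\sqrt\sigma)$, as for the continuous system, if and only if the mesh has a node at distance comparable to $\sigma^{1/(2\alpha)}$ from each end of the time window. The rest of the mesh is arbitrary. For data with four square-integrable time derivatives, a both-sided layer-adapted mesh with $N$ steps gives a nodal error $O(N^{-(2-\alpha)})$ in the state and the scaled control $\sqrt\sigma\,u$, uniformly in $\sigma$. In one space dimension we deduce maximum-norm bounds for Dirichlet–Neumann and Neumann–Neumann waveform relaxation.

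## 1. Introduction

The starting point of this article is the work of Sana and Mandal [10] on Dirichlet–Neumann and Neumann–Neumann waveform relaxation (DNWR, NNWR) for subdiffusion control. They discretize both the state and the adjoint equation by the L1 formula, on a mesh graded toward both ends of $[0,T]$. Their bounds involve the eigenvalues and eigenvectors of the coupled time matrix, which is assumed diagonalizable. In their experiments DNWR keeps getting faster as $\sigma$ decreases on the both-sided mesh, but stalls on uniform and one-sided meshes. All of this depends on the stability of the coupled scheme, and the argument given for it fails on the both-sided mesh (Remark 5.2). We ask on which meshes the scheme is stable, and how accurate it is.

For a single subdiffusion equation these questions are well understood. The L1 matrix obeys a comparison principle on any mesh, and grading toward $t=0$ gives the order $2-\alpha$ [4, 5, 11]. DNWR and NNWR are analyzed for the heat equation in [2] and for subdiffusion in [9].

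The optimality system for subdiffusion control was derived in [7]; see also [14]. Jin, Li and Zhou [3] proved the pointwise-in-time order $\alpha-\varepsilon$ for the L1 scheme on uniform meshes. Wang, Li and Xie [13] obtained first order for a piecewise constant Galerkin scheme on graded meshes. Both works allow control constraints and rougher data than we do, and both keep $\sigma$ fixed. Their schemes are optimality systems of discrete convex problems. On a nonuniform mesh the forward and backward L1 matrices are in general not adjoint, so that argument is lost. The coupled system has no comparison principle either. We know of no earlier proof that it is even solvable for all $\sigma$.

Our main result concerns the coupled time matrix $\mathbb L$. Put $m(x)=\min\{x,1/x\}$, $m(0)=0$, and

$$
\begin{gathered}
\ell=\min\{\sigma^{1/(2\alpha)},T\},\qquad
\xi_0=\max_n m\Big(\frac{t_n}{\ell}\Big)^{\alpha},\qquad
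\xi_T=\max_n m\Big(\frac{T-t_n}{\ell}\Big)^{\alpha},\\
\xi=\min\{\xi_0,\xi_T\},\qquad \nu=\xi\,\ell^{-\alpha}.
\end{gathered}\tag{1.1}
$$

Theorem 6.1 states that for every mesh, all $\sigma,T>0$ and all $\lambda\ge0$,

$$
\frac{c}{\lambda+\nu}\le\|(\mathbb L+\lambda)^{-1}\|_\infty\le\frac{C}{\lambda+\nu},
$$

where $c$ and $C$ depend only on $\alpha$. Stability is thus decided by one node in each end layer. For unconstrained problems with time-independent diffusion, and data in $H^4(0,T;L^2(\Omega))$, Theorem 7.4 then gives the full order $2-\alpha$ uniformly in $\sigma$. Theorem 8.1 bounds the one-dimensional DNWR and NNWR iterations in terms of $\nu$, without diagonalization.

The proof uses two observations. First, the forward and backward L1 operators become adjoint after one time derivative, and the product of the differentiated operators obeys a maximum principle on every mesh. This is a discrete analogue of Vigon's theorem that two subordinators with decreasing Lévy densities are the Wiener–Hopf factors of a Lévy process [12]. Second, the initial and terminal conditions can be restored by two monotone boundary layers, whose sizes we compute. We also use the sign property of inverse kernels from [6], barrier functions as in [4, 5], and layer-adapted meshes in the spirit of [1].

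Sections 2 and 3 describe the problem and the scheme. Section 4 contains the lemmas, and Section 5 discusses mesh grading. Stability is proved in Section 6 and convergence in Section 7. Section 8 treats DNWR and NNWR.

## 2. Optimal control of a subdiffusion model

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $H=L^2(\Omega)$. Let $A=-\nabla\cdot(\kappa\nabla)$ with homogeneous Dirichlet conditions, where $\kappa$ is bounded, measurable, uniformly positive and independent of time. We use only that $A$ is nonnegative and self-adjoint with an orthonormal eigenbasis, so $A$ may also be a finite element operator. Its smallest eigenvalue is $\lambda_1$.

Fix $0<\alpha<1$, and let $\partial_+^\alpha,\partial_-^\alpha$ be the left and right Caputo derivatives on $[0,T]$. We minimize

$$
\tfrac12\|y-y_Q\|^2_{L^2(0,T;H)}+\tfrac\sigma2\|u\|^2_{L^2(0,T;H)}
\quad\text{subject to}\quad \partial_+^\alpha y+Ay=f+u,\quad y(0)=0 .
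$$

With $\beta=\sigma^{-1/2}$ and the scaled adjoint $p=-\sqrt\sigma\,u$, the optimality system [3, 7] is

$$
\partial_+^\alpha y+Ay+\beta p=f,\qquad \partial_-^\alpha p+Ap-\beta y=g,\qquad y(0)=p(T)=0, \tag{2.1}
$$

where $g=-\beta y_Q$. Write $X=(y,p)$ and $F=(f,g)$. In an eigendirection of $A$ with eigenvalue $\lambda$, the system becomes

$$
X=\mathbb I(F-EX),\qquad \mathbb I=\operatorname{diag}(I_+^\alpha,I_-^\alpha),\qquad E=\begin{pmatrix}\lambda&\beta\\-\beta&\lambda\end{pmatrix}, \tag{2.2}
$$

where $I_\pm^\alpha$ are the Riemann–Liouville integrals. If $F$ is continuous, iterating (2.2) shows that $X$ is continuous.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha$, and $a\asymp b$ means $cb\le a\le Cb$. The symbol $\|\cdot\|$ denotes the maximum norm over time and components, or the induced operator norm. We put

$$
\omega(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\le t^{-\alpha},\qquad W(t)=\int_0^t\omega\le \tfrac32t^{1-\alpha},\qquad \mu=\lambda+\ell^{-\alpha}.
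$$

Note that $\ell^{-\alpha}=\max\{\beta,T^{-\alpha}\}$. Measuring time in units of $l$ multiplies $\lambda$, $\beta$ and $F$ by $l^\alpha$.

We need Marchaud's formula [8, §13]. Suppose $v=I_+^\alpha\phi$, where $\phi$ is bounded and continuous at $t>0$, and $v$ is Hölder continuous of order greater than $\alpha$ near $t$. Then

$$
\phi(t)=\omega(t)v(t)+\int_0^t|\omega'(t-s)|\,(v(t)-v(s))\,ds. \tag{2.3}
$$

## 3. The forward–backward L1 scheme

Let $0=t_0<\dots<t_N=T$ be any mesh, with cells $J_n=(t_{n-1},t_n)$ of length $\tau_n$. We identify nodal vectors with continuous piecewise linear functions. The nodal interpolant is $\mathcal I$, and $\phi_n$ is the hat function at $t_n$. The L1 operators are

$$
(Ly)_n=\int_0^{t_n}\omega(t_n-s)y'(s)\,ds,\qquad (Rp)_n=-\int_{t_n}^T\omega(s-t_n)p'(s)\,ds,\qquad 0\le n\le N.
$$

For (2.2) the scheme is

$$
\begin{aligned}
((L+\lambda)y)_n+\beta p_n&=f(t_n),&&1\le n\le N,&\quad y_0&=0,\\
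((R+\lambda)p)_n-\beta y_n&=g(t_n),&&0\le n\le N-1,&\quad p_N&=0.
\end{aligned}\tag{3.1}
$$

For (2.1), replace $\lambda$ by $A$. We write the $2N\times2N$ matrix of (3.1) as $\mathbb L+\lambda=\mathbb D+E$, where $\mathbb D=\operatorname{diag}(L,R)$ and $E$ are restricted to these unknowns and equations. On a symmetric mesh, $\mathbb L$ is the matrix of [10] up to ordering and scaling. The reflection

$$
(y,p)\mapsto(-p(T-\cdot),\,y(T-\cdot)), \tag{3.2}
$$

applied also to $(f,g)$, takes the scheme to the scheme on the reflected mesh.

Integrating by parts and subtracting (2.3) gives the truncation formula

$$
(L\mathcal Iv)_n-\partial_+^\alpha v(t_n)=\int_0^{t_n}|\omega'(t_n-s)|\,(v-\mathcal Iv)(s)\,ds. \tag{3.3}
$$

For piecewise constant $v$, let $Gv$ be the $L^2$ projection of $(\omega*v)'$ onto piecewise constants. Let $G^*$ be the $L^2$ adjoint of $G$. Then

$$
(Ly)'=Gy',\qquad (Rp)'=G^*p'. \tag{3.4}
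$$

The first identity is the definition of $G$. For the second, let $\chi_i$ be the indicator of $J_i$, and extend $W$ by zero to negative arguments. If $p'=\chi_i$, then both $(Rp)_j-(Rp)_{j-1}$ and $\int\chi_i\,G\chi_j$ equal

$$
W(t_i-t_{j-1})-W(t_i-t_j)-W(t_{i-1}-t_{j-1})+W(t_{i-1}-t_j).
$$

In particular, $G^*$ is the mirror image of $G$, just as $R$ is the mirror image of $L$.

## 4. Auxiliary results

Both $L$ and $G$ have the form $(Dx)_n=\sum_{k=1}^na_{nk}(x_k-x_{k-1})$, with

$$
a_{nk}=\frac1{\tau_k}\int_{J_k}\omega(t_n-s)\,ds\quad(D=L),\qquad
a_{nk}=\frac1{\tau_n}\int_{J_n}\omega(t-t_{k-1})\,dt\quad(D=G).
$$

For $G$ we set $x_0=0$. In both cases $a_{nk}$ is positive, increasing in $k$ and decreasing in $n$. Moreover,

$$
a_{nk}\,a_{n-1,j}\le a_{nj}\,a_{n-1,k}\qquad(j<k<n). \tag{4.1}
$$

This follows by averaging $\omega(t'-s')\omega(t-s)\le\omega(t'-s)\omega(t-s')$, which holds for $s<s'<t<t'$.

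**Lemma 4.1.** *Let $D$ be $L$ or $G$, and let $K$ be its inverse on vectors with $x_0=0$.*

1. *Let $z\ge0$. If $x_0\ge0$ and $(D+z)x\ge0$ at the indices $1,\dots,n$, then $x\ge0$ at these indices. Hence $K\ge0$ and $z\|x\|\le\max\{z|x_0|,\|(D+z)x\|\}$.*
2. *$K_{nj}$ is nonincreasing in $n\ge j$, and $\sum_{j>k}K_{nj}\le2(t_n-t_k)^\alpha$ for $0\le k\le n$.*
3. *$|x_n-x_k|\le4(t_n-t_k)^\alpha\|Dx\|$ for $0\le k\le n$.*

*The mirror statements hold for $R$ and $G^*$.*

*Proof.* In $(Dx)_n$ the coefficient of $x_n$ is positive, the other coefficients are negative, and the sum of all of them is zero. This gives part 1.

Let $Dx$ be the $j$th unit vector, and put $\Delta_k=x_k-x_{k-1}$. Then $\Delta_k=0$ for $k<j$, and $\Delta_j>0$. If $n>j$ and $\Delta_k\le0$ for $j<k<n$, then (4.1) gives

$$
-a_{nn}\Delta_n=\sum_{k<n}a_{nk}\Delta_k\ge\frac{a_{nj}}{a_{n-1,j}}(Dx)_{n-1}\ge0.
$$

By induction, the columns of $K$ are nonincreasing from the diagonal on.

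Next let $w_n=\sum_{j>k}K_{nj}$, so that $(Dw)_n=1$ for $n>k$ and $w_n=0$ for $n\le k$. Since $a_{nj}$ decreases in $n$, induction gives $a_{nn}(w_n-w_{n-1})\ge1-(Dw)_{n-1}\ge0$ for $n>k$. Thus $w$ is nondecreasing.

For $D=L$, take $v=(t-t_k)_+^\alpha/\Gamma(1+\alpha)$. Since $v\ge\mathcal Iv$, (3.3) gives $(L\mathcal Iv)_n\ge1$ for $n>k$. Hence $w_n\le v(t_n)\le2(t_n-t_k)^\alpha$.

For $D=G$, the value $w_n$ depends only on $t_0,\dots,t_n$. We may therefore replace the later mesh by the single node $t_{n+1}=t_n+\delta$, where $\delta=t_n-t_k$. Then

$$
w_nW(\delta)\le w_{n+1}W(\delta)\le(\omega*w)(t_{n+1})=2\delta .
$$

Since $\Gamma(2-\alpha)\le1$, this proves part 2.

For part 3, we may assume $x_0=0$, because $L$ annihilates constants. The row sums of $K$ are nondecreasing, by the case $k=0$ above. Hence $\sum_{j\le k}(K_{kj}-K_{nj})\le\sum_{j>k}K_{nj}$. The terms on the left are nonnegative, so $|x_n-x_k|\le2\|Dx\|\sum_{j>k}K_{nj}$. ∎

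The next lemma is the maximum principle for the differentiated system.

**Lemma 4.2.** *Let $\lambda\ge0$ and $B=G+\lambda$. The matrices $(1+B^*B)^{-1}$ and $(1+BB^*)^{-1}$ are entrywise nonnegative and have norm at most one. The system $Bv+q=\varphi$, $B^*q-v=\psi$ has the unique solution*

$$
\begin{aligned}
v&=(1+B^*B)^{-1}(B^*\varphi-\psi),\\ q&=(1+BB^*)^{-1}(\varphi+B\psi),
\end{aligned}\tag{4.2}
$$

*and $\|(v,q)\|\le(\lambda+20)\|(\varphi,\psi)\|$.*

*Proof.* With $q_{N+1}=0$, the entry $(G^*q)_i$ is a positive combination of the differences $q_k-q_{k+1}$, $k\ge i$. It is therefore nonnegative whenever $q_i\ge\dots\ge q_N\ge0$.

The vector $G1$ consists of the cell averages of $\omega$, so $G^*G1\ge0$. On the cells after $J_j$, the vector $-G\chi_j$ consists of the averages of $\omega(t-t_j)-\omega(t-t_{j-1})$. This function is positive and, by convexity of $\omega$, decreasing. Hence $(G^*G\chi_j)_i\le0$ for $i>j$. Self-adjointness gives the same sign for $i<j$.

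It follows that $B^*B=G^*G+\lambda(G+G^*)+\lambda^2$ has nonpositive off-diagonal entries and nonnegative row sums. By reflection, so has $BB^*$. This proves the first assertion, and (4.2) follows by elimination.

We claim that, for every $v$,

$$
\|Bv\|\le(\lambda+3)\|v\|+8\|B^*Bv\|. \tag{4.3}
$$

Put $q=Bv$ and $M=\|B^*q\|$. Lemma 4.1 gives $\|G^*q\|\le2M$, and then

$$
|q_n-q_k|\le8M(t_{k-1}-t_{n-1})^\alpha,\qquad n\le k\le N+1.
$$

If $T-t_{n-1}<1$, this gives $|q_n|\le8M$. Otherwise, let $k$ be the first index with $\delta=t_k-t_{n-1}\ge1$. Then $q$ differs from $q_n$ by at most $8M$ on $(t_{n-1},t_k)$. The increment of $\omega*v$ over this interval is at most $2W(\delta)\|v\|$ in modulus. So the mean of $q$ there is at most $(\lambda+3)\|v\|$ in modulus, which proves (4.3).

Taking $v=(1+B^*B)^{-1}\psi$ in (4.3) gives $\|B(1+B^*B)^{-1}\|\le\lambda+19$. This matrix equals $(1+BB^*)^{-1}B$. Together with the mirror estimate, this bounds (4.2). ∎

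We now drop the conditions $y_0=p_N=0$ and impose both equations at every node. We call this the *free problem*. For $\beta=1$ it reads

$$
(L+\lambda)y+p=f,\qquad (R+\lambda)p-y=g\qquad\text{at }t_0,\dots,t_N. \tag{4.4}
$$

Write it as $(\overline{\mathbb D}+E)X=F$.

**Lemma 4.3.** *For $0\le\lambda\le2$, problem (4.4) is uniquely solvable on every mesh, and $\|X\|\le C\|F\|$.*

*Proof.* We may differentiate (4.4), since it is an identity between piecewise linear functions. By (3.4) and Lemma 4.2, $\|X'\|\le22\|F'\|$.

Split the integral defining $Ly$ at distance $\delta$ from $t_n$, and apply the second mean value theorem to the distant part. Doing the same for $R$ gives

$$
\|\overline{\mathbb D}X\|\le W(\delta)\|X'\|+2\delta^{-\alpha}\|X\|.
$$

Since $\|E^{-1}\|\le2$, we also have $\|X\|\le2\|F\|+2\|\overline{\mathbb D}X\|$. The choice $\delta^\alpha=8$ yields

$$
\|X\|\le C(\|F\|+\|F'\|). \tag{4.5}
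$$

In particular the problem is uniquely solvable. Let $S_0$ be the norm of its solution operator.

To remove $\|F'\|$, let $\|F\|=1$ and $X_1=(\overline{\mathbb D}+1)^{-1}F$. Then $\|X_1\|\le1$ and $\|\overline{\mathbb D}X_1\|\le2$. The difference $X-X_1$ solves the free problem with data $F_1=(1-E)X_1$. By Lemma 4.1,

$$
\|F_1\|\le2,\qquad |F_1(t_n)-F_1(t_k)|\le16|t_n-t_k|^\alpha .
$$

Now take $\delta^\alpha=1/32$, and define componentwise

$$
F_2(t_n)=\min_k\big\{F_1(t_k)+16\,\delta^{\alpha-1}|t_n-t_k|\big\}.
$$

Then $\|F_2'\|\le16\delta^{\alpha-1}$ and $0\le F_1-F_2\le16\delta^\alpha=\frac12$. Applying (4.5) to $F_2$ gives $S_0\le1+C+\frac12S_0$. ∎

The last lemma measures the discrete boundary layer.

**Lemma 4.4.** *Let $\beta=1$, $0\le\lambda\le2$ and $T^\alpha\ge\frac14$. Let $(y,p)$ solve (4.4) with $F=(\phi_0,0)$, and put $\eta=y_0$. Then*

$$
\eta\asymp\lambda+\xi_0,\qquad 0\le p_N\le8\eta .
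$$

*Proof.* We have $\phi_0'=-\chi_1/\tau_1$. Since $B^*$ is upper triangular, $B^*\chi_1$ is a positive multiple of $\chi_1$. By (4.2), $y$ and $p$ are nonincreasing.

The equations at $t_N$ give $y_N=\lambda p_N$ and $(1+\lambda^2)p_N=-(Ly)_N\ge0$. Hence $y,p\ge0$. The first equation at $t_0$ gives $\lambda\eta+p_0=1$. Consequently

$$
p_n\le-(Ly)_n\le1\quad(n\ge1),\qquad 0\le Rp\le\eta. \tag{4.6}
$$

*Lower bound.* The second equation at $t_0$ gives $\eta\ge\lambda p_0=\lambda(1-\lambda\eta)$, so $\eta\ge\lambda/5$.

Fix $n\ge1$. At the indices $1,\dots,n$ we have $L(\eta-y)\ge p_n$ and $Lt\le W(t_n)$. Comparison gives $\eta-y_n\ge p_nt_n/W(t_n)$, and so

$$
p_n\le2t_n^{-\alpha}\eta .
$$

In particular $p_N\le8\eta$. By Lemma 4.1 and (4.6), $p_0-p_n\le4t_n^\alpha\eta$. Therefore

$$
1=\lambda\eta+p_0\le\eta\,(2+4t_n^\alpha+2t_n^{-\alpha}).
$$

Choose $n$ to attain $\xi_0$. Since $\frac14\le\ell^\alpha\le1$, we obtain $\eta\ge\xi_0/26$.

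*Upper bound.* If $\xi_0\ge\frac12$, use Lemma 4.3. Otherwise $\ell=1<T$. Choose $k$ with $t_{k-1}<1\le t_k$. Then $t_{k-1}^\alpha\le\xi_0$ and $t_k^{-\alpha}\le\xi_0$, so $t_{k-1}<\frac12$ and $\tau_k\ge t_k/2$.

By Lemma 4.1 and (4.6), $\eta\le y_{k-1}+4t_{k-1}^\alpha$. The off-diagonal entries of $R$ are nonpositive and $0\le p\le1$. Hence

$$
y_{k-1}=((R+\lambda)p)_{k-1}\le W(\tau_k)/\tau_k+\lambda\le4t_k^{-\alpha}+\lambda .
$$

Thus $\eta\le\lambda+8\xi_0$. ∎

## 5. Mesh grading

Stability will depend only on $\xi$. Accuracy requires resolving the layers. Put $\gamma=\alpha/(2-\alpha)$ and, for $l>0$,

$$
\rho_l(t)=\frac1T+\frac{m(t/l)^\gamma}{t}+\frac{m((T-t)/l)^\gamma}{T-t},\qquad h(l)=\max_n\int_{J_n}\rho_l,\qquad h=h(\ell). \tag{5.1}
$$

For $l\le\ell$ we have $m(x/l)\le(\ell/l)\,m(x/\ell)$, and hence

$$
h(l)^{2-\alpha}\le(\ell/l)^\alpha h^{2-\alpha}. \tag{5.2}
$$

**Lemma 5.1.** *If $h\le1$, then $\xi\ge\frac14$.*

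*Proof.* Let $[a,b]$ be a closed cell containing $\ell$. The integral over it of the second term of $\rho_\ell$ is

$$
\gamma^{-1}\big(2-m(a/\ell)^\gamma-m(b/\ell)^\gamma\big)\ge2\gamma^{-1}\big(1-\xi_0^{1/(2-\alpha)}\big).
$$

Thus $\xi_0^{1/(2-\alpha)}\ge\frac12$. The same argument applies to $\xi_T$. ∎

We compare three kinds of meshes.

- **The layer-adapted mesh** divides $\int_0^T\rho_\ell$ into $N$ equal parts. It is symmetric, and $h\le(1+4/\gamma)/N$ for all $\sigma$ and $T$.
- **The both-sided mesh of [10]** has $N$ even and $t_j=T-t_{N-j}=\frac T2(2j/N)^{1/\gamma}$ for $j\le N/2$. Since $\rho_\ell\le3\ell^{-\gamma}\min\{t,T-t\}^{\gamma-1}$, it has $h\le(6/\gamma)(T/\ell)^\gamma/N$.
- **Uniform and one-sided graded meshes** have $\tau_N\ge T/N$. Hence $\xi\le(N\ell/T)^\alpha$.

For example, [10] uses $T=1$, $\alpha=0.3$, $\sigma=10^{-6}$ and $N=100$, so that $\ell=10^{-10}$. The both-sided mesh then has $t_1\approx1.2\cdot10^{-10}$ and $\xi\approx0.95$. The uniform and one-sided meshes have $\xi<0.005$.

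**Remark 5.2.** The stability argument in [10] infers from row diagonal dominance that $L+L^{\mathsf T}$, on the indices $1,\dots,N-1$, is positive definite. This fails on the both-sided mesh for large $N$. For $x=t/T-\frac12\phi_{N-1}$,

$$
x^{\mathsf T}Lx\le N\,W(T)/T-\tfrac12a_{N-1,N-1}\big(t_{N-1}/T-\tfrac12\big),
$$

and $a_{N-1,N-1}\asymp T^{-\alpha}N^{2-\alpha}$. The right side is eventually negative.

## 6. Stability of the scheme

**Theorem 6.1.** *For every mesh, all $\sigma,T>0$ and all $\lambda\ge0$, the matrix $\mathbb L+\lambda$ is invertible, and*

$$
\|(\mathbb L+\lambda)^{-1}\|\asymp\frac1{\lambda+\nu},
$$

*with $\nu$ given by (1.1). The lower bound is attained by data that are constant in time.*

*Proof.* Note that $T^{-\alpha}\le\nu\le\ell^{-\alpha}$ and $\|\mu-E\|\le2\ell^{-\alpha}$.

*Step 1: a general lower bound.* If $X$ solves (3.1), then

$$
(\mathbb D+\mu)^{-1}F=X-(\mathbb D+\mu)^{-1}(\mu-E)X,\qquad\text{so}\qquad \|(\mathbb D+\mu)^{-1}F\|\le3\|X\|. \tag{6.1}
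$$

Since $(L+\mu)(t/T)\le3\mu$, comparison and reflection show that every constant $F$ satisfies

$$
\|X\|\ge\|F\|/(9\mu). \tag{6.2}
$$

*Step 2: weak coupling.* Suppose that $\lambda\ge2\beta$ or $\beta T^\alpha\le\frac14$. Lemma 4.1 gives

$$
\|(\mathbb D+\lambda)^{-1}\|\le\min\{1/\lambda,2T^\alpha\}\le1/(2\beta).
$$

A Neumann series yields invertibility and the bound $C/(\lambda+T^{-\alpha})$. In this case $\lambda+T^{-\alpha}\asymp\lambda+\nu\asymp\mu$, so (6.2) completes the proof.

*Step 3: strong coupling.* In the remaining case, rescale so that $\beta=1$. Then $\lambda\le2$, $T^\alpha\ge\frac14$, $\mu\asymp1$ and $\nu\asymp\xi$.

Let $X^0$ and $X^T$ solve the free problem with data $(\phi_0,0)$ and $(0,\phi_N)$. By Lemma 4.4 and the reflection (3.2),

$$
Z:=\begin{pmatrix}y^0_0&y^T_0\\p^0_N&p^T_N\end{pmatrix}
=\begin{pmatrix}1&-s_T\\s_0&1\end{pmatrix}\begin{pmatrix}\eta_0&0\\0&\eta_T\end{pmatrix},
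$$

where $\eta_0\asymp\lambda+\xi_0$, $\eta_T\asymp\lambda+\xi_T$ and $s_0,s_T\in[0,8]$. The first factor has determinant $1+s_0s_T\ge1$. Hence $\|Z^{-1}\|\le C/(\lambda+\xi)$.

Given data for (3.1), complete them by $f_0=g_N=0$, and let $\bar X=(\bar y,\bar p)$ solve the free problem. Put

$$
X=\bar X+b_0X^0+b_TX^T,\qquad \binom{b_0}{b_T}=-Z^{-1}\binom{\bar y_0}{\bar p_N}. \tag{6.3}
$$

Then $y_0=p_N=0$. The two corrections change only the equations that (3.1) omits, so $X$ solves (3.1). The square matrix $\mathbb L+\lambda$ is therefore onto, and hence invertible. Lemma 4.3 gives $\|X\|\le C\|F\|/(\lambda+\xi)$.

For the lower bound, assume by reflection that $\xi=\xi_0$. Take $F\equiv(\lambda,-1)$ at all nodes. The free solution is $\bar X\equiv(1,0)$, and (6.3) again solves (3.1), with

$$
|b_0|=\frac1{(1+s_0s_T)\eta_0}\ge\frac c{\lambda+\xi}.
$$

The first free equation at $t_0$ reads $p_0=\lambda+b_0$. Thus $\|X\|+2\ge c/(\lambda+\xi)$. Since $\|X\|\ge c$ by (6.2), the lower bound follows. ∎

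A Neumann series about each $\lambda\ge0$ extends the upper bound to complex shifts. There is $\vartheta=\vartheta(\alpha)\in(0,\frac12)$ such that

$$
\|(\mathbb L+z)^{-1}\|\le\frac C{\lambda+\nu}\qquad\text{whenever }\lambda\ge0\text{ and }|z-\lambda|\le\vartheta(\lambda+\nu). \tag{6.4}
$$

**Corollary 6.2.** *The scheme for (2.1) is uniquely solvable on every mesh. In the norm $\max_n\max\{\|y_n\|_H,\|p_n\|_H\}$, its solution operator has norm $\asymp1/(\lambda_1+\nu)$.*

*Proof.* For the lower bound, take data along the first eigenfunction. For the upper bound, Cauchy's formula gives

$$
(\mathbb L+A)^{-1}=\frac1{2\pi i}\int(\mathbb L+z)^{-1}\otimes(z-A)^{-1}\,dz,
$$

taken along the rays $z=\lambda_1-\frac\vartheta2(\lambda_1+\nu)+re^{\pm i\vartheta/2}$, $r\ge0$. Both factors have norm at most $C/(\lambda_1+\nu+r)$. For the first this is (6.4) with $\lambda=\lambda_1+r$, and for the second it is the spectral theorem. A scalar matrix has the same maximum norm on $H$-valued vectors as on scalar ones. Integration in $r$ finishes the proof. ∎

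For fixed $A$ and $T$, the stability constant is therefore $O(\sqrt\sigma)$ as $\sigma\to0$ exactly when $\xi$ stays away from zero. The theorem also reduces the error analysis to two uncoupled equations.

**Corollary 6.3.** *For any vector $r$, put $e=(\mathbb L+\lambda)^{-1}r$ and $\tilde e=(\mathbb D+\mu)^{-1}r$. Then*

$$
\tfrac13\|\tilde e\|\le\|e\|\le C\xi^{-1}\|\tilde e\|.
$$

*Proof.* The first inequality is (6.1). The second follows from $e=\tilde e+(\mathbb L+\lambda)^{-1}(\mu-E)\tilde e$ and Theorem 6.1. ∎

When $r$ is the truncation error, $e$ is the error of (3.1). The vector $\tilde e$ is then the error of the L1 method for one initial value problem and one terminal value problem.

## 7. Convergence of the scheme

We first need estimates for the continuous solution that are uniform in $\sigma$.

**Lemma 7.1.** *For continuous $F$, equation (2.2) has a unique continuous solution $X=SF$, and $\|S\|\le C/\mu$.*

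*Proof.* Let $\Phi$ be continuous. On uniform meshes, $\mathbb D^{-1}\Phi\to\mathbb I\Phi$ uniformly at the nodes as $N\to\infty$. Indeed, if $\Phi$ is smooth and vanishes near both ends, this follows from (3.3) and $\|\mathbb D^{-1}\|\le2T^\alpha$. The general case follows by approximation, because Lemma 4.1(2) bounds $L^{-1}\mathbf 1_{\{t_n\le\delta\}}$ and $L^{-1}\mathbf 1_{\{t_n\ge T-\delta\}}$ by $2(\delta+T/N)^\alpha$, and likewise for $R$.

On these meshes $\xi\to1$. Applying Theorem 6.1 to $\mathbb D^{-1}\Phi$ and passing to the limit gives

$$
\|\mathbb I\Phi\|\le C\mu^{-1}\|\Phi+E\,\mathbb I\Phi\|.
$$

With $\Phi=F-EX$, this proves uniqueness and the bound. Existence follows from the Fredholm alternative, since $\mathbb I$ is compact. ∎

Put $|F|_3=\max_{0\le k\le3}T^k\|F^{(k)}\|$ and $\epsilon=\frac12\min\{\alpha,1-\alpha\}$. For $\delta\in\{0,\epsilon\}$ define

$$
\zeta_\delta(x)=\min\{1,x^\delta\},\qquad g_\delta(x)=x^{-2}m(x)^\alpha\zeta_\delta(x).
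$$

**Lemma 7.2.** *Let $\mu=1$ and $|F|_3\le1$. Then $y$ is Hölder continuous of order $\alpha+\epsilon$ on $[T/2,T]$, and*

$$
|y''(t)|\le C\big(T^{-2}+g_0(t)+g_\epsilon(T-t)\big),\qquad 0<t<T. \tag{7.1}
$$

*The mirror statement holds for $p$.*

*Proof.* Here $T\ge1$ and $\|E\|\le1$. Write $[\cdot]_a$ for the Hölder seminorm of order $a$. We use the Hardy–Littlewood estimates [8, §3]:

$$
[I_\pm^\alpha\phi]_\alpha\le C\|\phi\|,\qquad [I_+^\alpha\phi]_{\alpha+\epsilon}\le C[\phi]_\epsilon\quad\text{if }\phi(0)=0 .
$$

By scaling, their constants do not depend on $T$.

*Step 1: weighted derivatives.* We use the classical covariance of fractional integrals under Möbius maps. Let

$$
M_s(t)=\frac{Te^st}{T-t+e^st},\qquad j_s=(M_s')^{1/2}.
$$

The maps $M_s$ form the flow of $\mathcal Z=T^{-1}t(T-t)\partial_t$, and they fix both endpoints. Since $M_s(t)-M_s(t')=j_s(t)j_s(t')(t-t')$, a change of variables gives

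$$
(I_\pm^\alpha\phi)\circ M_s=j_s^{\alpha-1}I_\pm^\alpha\big(j_s^{\alpha+1}\,\phi\circ M_s\big).
$$

Put $\Phi=F-EX$, and define

$$
X_s=j_s^{1-\alpha}X\circ M_s,\qquad \Phi_s=j_s^{1+\alpha}\Phi\circ M_s,\qquad F_s=j_s^{1+\alpha}F\circ M_s .
$$

Then $X_s=\mathbb I\Phi_s$ and $\Phi_s=F_s-j_s^{2\alpha}EX_s$. Hence

$$
X_s=S\big(F_s-(j_s^{2\alpha}-1)EX_s\big).
$$

The function $j_s$ is smooth in $(s,t/T)$, and $j_0=1$. By Lemma 7.1 and a Neumann series, $s\mapsto X_s$ and $s\mapsto\Phi_s$ are $C^3$ near $s=0$, with values in $C[0,T]^2$. Their derivatives $X^{[k]},\Phi^{[k]}$ at $s=0$ are bounded by $C$ for $k\le3$, and $X^{[k]}=\mathbb I\Phi^{[k]}$.

Thus $X$ is $C^3$ on $(0,T)$, and $\mathcal Z^kX=\partial_s^k(X\circ M_s)|_{s=0}$ is continuous on $[0,T]$. It vanishes at both endpoints when $k\ge1$. The families $(X^{[i]})_{i\le k}$ and $(\mathcal Z^iX)_{i\le k}$ are linear combinations of each other, with coefficients that are fixed smooth functions of $t/T$. The same holds for $\Phi$.

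*Step 2: near the ends.* Put $d=\min\{t,T-t\}$. For any $v$,

$$
|v''|\le Cd^{-2}\big(|\mathcal Zv|+|\mathcal Z^2v|\big).
$$

Since $[X^{[k]}]_\alpha\le C$, we have $|\mathcal Z^kX|\le Cd^\alpha$ for $k=1,2$. So $|X''|\le Cd^{\alpha-2}$.

The formula $\Phi_s=F_s-j_s^{2\alpha}EX_s$ now shows that $[\Phi^{[k]}]_\epsilon\le C$ for $k\le2$. If $\phi$ is the first component of $\Phi^{[k]}$, then

$$
y^{[k]}=I_+^\alpha(\phi-\phi(0))+\phi(0)\,t^\alpha/\Gamma(1+\alpha).
$$

Its $(\alpha+\epsilon)$-seminorm on $[T/2,T]$ is therefore at most $C$. Hence $|y''|\le Cd^{\alpha+\epsilon-2}$ there.

*Step 3: away from the ends.* Let $d\ge1$. Then $T\ge2$, so $\lambda+\beta\ge1-2^{-\alpha}$ and $\|E^{-1}\|\le C$.

For $k\le2$, Step 1 gives $|X^{[k]}|\le C$ and $|(X^{[k]})'|\le C/d$ throughout $(0,T)$. Apply (2.3) and its mirror image, splitting the integral at distance $d/2$. This gives $|\Phi^{[k]}|\le Cd^{-\alpha}$, and so $|\Phi''|\le Cd^{-\alpha-2}$. Finally, $X''=E^{-1}(F''-\Phi'')$ yields $|X''|\le C(T^{-2}+d^{-\alpha-2})$. ∎

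**Lemma 7.3.** *Under the assumptions of Lemma 7.2, suppose that $k_*:=h(1)\le\frac15$. Let $r_n=(L\mathcal Iy)_n-\partial_+^\alpha y(t_n)$. Then, with zero initial value,*

$$
\|(L+1)^{-1}r\|\le Ck_*^{2-\alpha}.
$$

*Proof.* If $|y''|\le-\psi''$, then $\psi\pm y$ are concave, so $|y-\mathcal Iy|\le\psi-\mathcal I\psi$. By (3.3) and (7.1), it suffices to estimate the truncation errors of

$$
-\frac{t^2}{2T^2},\qquad\psi_0(t),\qquad\psi_\epsilon(T-t),\qquad\text{where }\ \psi_\delta(x)=\int_0^x\!\!\int_{x'}^\infty g_\delta(x'')\,dx''dx'.
$$

We use the identity $\int_0^\infty x^{-1-\alpha}\min\{a,bx\}\,dx=Ca^{1-\alpha}b^\alpha$.

For the first function, $\tau_n\le k_*T$. Its interpolation error is at most $k_*^2$, and the derivative of that error is at most $k_*$ in modulus. Its truncation error is thus at most $Ck_*^{2-\alpha}$.

*Step 1: interpolation of the layers.* Let $x=t$ if $\delta=0$, and $x=T-t$ if $\delta=\epsilon$. Put $e=\psi_\delta-\mathcal I\psi_\delta$ and $q(x)=\min\{1,k_*m(x)^{-\gamma}\}$. We claim that

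$$
0\le e\le Ck_*^{2-\alpha}\zeta_\delta\,q^\alpha,\qquad |e'|\le Ck_*^{2-\alpha}\zeta_\delta\,q^{\alpha-1}/x. \tag{7.2}
$$

Consider a cell $[a,b]$ in the variable $x$. If $b\le2a$, then (5.1) gives $b-a\le Cxq(x)$ on the cell. Hence

$$
e\le Cq^2m^\alpha\zeta_\delta,\qquad |e'|\le Cq\,m^\alpha\zeta_\delta/x .
$$

Now (7.2) follows from $m^\alpha q^{2-\alpha}\le k_*^{2-\alpha}$.

If $b>2a$, every positive point of the cell lies in a subinterval of the form $[x',2x']$. Then (5.1) forces $m^\gamma\le Ck_*$ on the cell. Thus $q\ge c$ and $\max_{[a,b]}m^\alpha\le Ck_*^{2-\alpha}$. Also $\psi_\delta'\le Cx^{-1}m^\alpha\zeta_\delta$, and $\int_a^bx^{-1}m^\alpha\le\frac2\alpha\max_{[a,b]}m^\alpha$. Therefore

$$
e(x)\le\psi_\delta(x)-\psi_\delta(a)\le Ck_*^{2-\alpha}\zeta_\delta(x).
$$

The slope of the chord is at most $Ck_*^{2-\alpha}\zeta_\delta(b)/b\le Ck_*^{2-\alpha}\zeta_\delta(x)/x$. This proves (7.2).

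*Step 2: truncation errors.* Let $x_n>0$ be a node. On $[x_n/2,2x_n]$, use $e(x_n)=0$ and both parts of (7.2). The powers of $q$ cancel in the identity above. Elsewhere use $e\le Ck_*^{2-\alpha}\zeta_\delta$ and $\delta<\alpha$. We obtain

$$
\int_0^T|x-x_n|^{-1-\alpha}e(x)\,dx\le Ck_*^{2-\alpha}x_n^{\delta-\alpha}. \tag{7.3}
$$

For $\delta=\epsilon$ we improve this near $x=0$. Put $x_*=(5k_*)^{1/\gamma}\le1$, so that $x_*^\alpha=(5k_*)^{2-\alpha}$. Both $\psi_\epsilon$ and $\mathcal I\psi_\epsilon$ are concave and nondecreasing, vanish at zero, and are at most $Cx^{\alpha+\epsilon}$. Hence $[e]_{\alpha+\epsilon}\le C$.

If $0\le x_n\le x_*$, the part $x\le2x_*$ of the integral in (7.3) is therefore at most $Cx_*^\epsilon\le Ck_*^{2-\alpha}x_*^{\epsilon-\alpha}$. By (7.2), the remaining part has the same bound. Altogether,

$$
|r_n|\le Ck_*^{2-\alpha}\Big(1+t_n^{-\alpha}+\max\{T-t_n,x_*\}^{\epsilon-\alpha}\Big). \tag{7.4}
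$$

*Step 3: barriers.* We show that $(L+1)^{-1}$ maps each term in the bracket to a bounded vector. For the first term this is Lemma 4.1(1). For the second, the vector with $w_0=0$ and $w_n=1$ for $n\ge1$ satisfies $(Lw)_n=a_{n1}\ge\omega(t_n)$.

The third term is at most

$$
C+C\sum_{x}x^{\epsilon-\alpha}\,\mathbf 1_{\{T-t_n<x\}},
$$

where $x$ runs over the numbers $2^ix_*\le1$, $i\ge0$. For each such $x$ there is a node with $T-t_k\in[x,2x]$. If $2x\ge T$, take $k=0$. Otherwise, the absence of such a node would give $k_*\ge x^\gamma/4>k_*$.

By Lemma 4.1, the image of the indicator is at most $2(2x)^\alpha$. The resulting sum is at most $C\sum_xx^\epsilon\le C$. ∎

For $H$-valued functions, put

$$
\|v\|_*^2=\sum_{k=0}^4T^{2k-1}\int_0^T\|\partial_t^kv\|_H^2\,dt .
$$

**Theorem 7.4.** *Let $f,y_Q\in H^4(0,T;H)$, and let the mesh satisfy $h\le1$. Let $(y,u)$ be the optimal pair, let $(y_n,p_n)$ be the solution of the scheme, and put $u_n=-\beta p_n$. Then*

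$$
\max_{0\le n\le N}\Big(\|y(t_n)-y_n\|_H+\sqrt\sigma\,\|u(t_n)-u_n\|_H\Big)\le Ch^{2-\alpha}\big(\|y_Q\|_*+\ell^\alpha\|f\|_*\big),
$$

*where $C$ depends only on $\alpha$. In particular, $h^{2-\alpha}$ may be replaced by*

1. *$N^{-(2-\alpha)}$ on the layer-adapted mesh, if $N\ge1+4/\gamma$;*
2. *$(T/\ell)^\alpha N^{-(2-\alpha)}$ on the both-sided mesh of [10], if $N\ge(6/\gamma)(T/\ell)^\gamma$.*

*Proof.* Lemma 5.1 gives $\xi\ge\frac14$. Fix an eigendirection of $A$, with data $F$ and nodal error $e$. Put $l=\mu^{-1/\alpha}\le\ell$. We claim that

$$
\|e\|\le C\mu^{-1}h(l)^{2-\alpha}|F|_3 .
$$

If $h(l)>\frac15$, this follows from Theorem 6.1 and Lemma 7.1. Otherwise, measure time in units of $l$. This makes $\mu=1$ and replaces $F$ by $F/\mu$. The claim then follows from Corollary 6.3, Lemma 7.3 and its mirror image.

By (5.2), $\mu^{-1}h(l)^{2-\alpha}\le\ell^\alpha h^{2-\alpha}$. Thus $\|e\|\le C\ell^\alpha h^{2-\alpha}|F|_3$, independently of the eigenvalue.

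Square this bound and sum over the eigenbasis. The one-dimensional Sobolev inequality bounds the sum of the $|F|_3^2$ by $C(\|f\|_*^2+\beta^2\|y_Q\|_*^2)$. Since $\beta\ell^\alpha\le1$, the estimate follows. The two special cases follow from Section 5. ∎

The estimate needs no compatibility conditions, and the data need only lie in $L^2(\Omega)$ in space. It also holds after arbitrary nodes are added, since refinement does not increase $h$.

## 8. Convergence of DNWR and NNWR

Let $\Omega$ be an interval, divided into subintervals of lengths $l_i$ with constant coefficients $\kappa_i$. Put $a_i=l_i/\sqrt{\kappa_i}$ and $a=\min_ia_i$. The iteration errors satisfy $\kappa_i\partial_{xx}X=\mathbb LX$ on each subinterval. Let $\Pi^{(k)}$ collect the interface errors of $(y,p)$ after $k$ iterations.

We use the algorithms and parameters of [10].

- **DNWR** uses two subdomains. It solves a Dirichlet problem on the first and a Neumann problem on the second. It then relaxes the trace with $\theta=1/(1+\sqrt{\kappa_1/\kappa_2})$.
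- **NNWR** uses any number of subdomains. It solves Dirichlet problems, and then Neumann problems driven by the flux jumps. At interface $i$ it subtracts the sum of the two Neumann traces, multiplied by $\theta_i=1/(2+\sqrt{\kappa_i/\kappa_{i+1}}+\sqrt{\kappa_{i+1}/\kappa_i})$.

**Theorem 8.1.** *On every time mesh, every eigenvalue $z$ of $\mathbb L$ satisfies $\operatorname{Re}\sqrt z\ge c\sqrt\nu$. If $a\sqrt\nu\ge1$, both algorithms satisfy*

$$
\|\Pi^{(k)}\|\le\big(C_*e^{-ca\sqrt\nu}\big)^k\,\|\Pi^{(0)}\|.
$$

*For DNWR, $C_*$ depends only on $\alpha$. For NNWR, it also depends on the largest ratio of neighboring coefficients, but not on the number of subdomains.*

*Proof.* By (6.4), the spectrum lies in

$$
U=\{z:\ |z|>\vartheta\nu,\ |\arg z|<\pi-\vartheta\},
$$

and $\|(z-\mathbb L)^{-1}\|\le C/|z|$ on $\partial U$. On $\overline U$ we have $\operatorname{Re}\sqrt z\ge c\sqrt{|z|}$, which proves the first assertion.

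Let $\varphi$ be holomorphic near $\overline U$, with $|\varphi(z)|\le Me^{-a\operatorname{Re}\sqrt z}$. For $a\sqrt\nu\ge1$, Cauchy's formula gives

$$
\|\varphi(\mathbb L)\|\le CM\int_{\partial U}e^{-ca\sqrt{|z|}}\,\frac{|dz|}{|z|}\le CMe^{-ca\sqrt\nu}. \tag{8.1}
$$

The functions $\tanh(a_i\sqrt z)-1$, $\coth(a_i\sqrt z)-1$ and $1/\sinh(a_i\sqrt z)$ satisfy this hypothesis with $M\le C$.

Solving the subdomain equations shows that a DNWR step multiplies the error by $\varphi(\mathbb L)$, where

$$
\varphi(z)=\frac{\sqrt{\kappa_1}}{\sqrt{\kappa_1}+\sqrt{\kappa_2}}\Big(1-\coth(a_1\sqrt z)\tanh(a_2\sqrt z)\Big).
$$

Thus (8.1) applies.

For NNWR, the Dirichlet-to-Neumann symbol of an interior subdomain is

$$
\sqrt{\kappa_iz}\begin{pmatrix}\coth(a_i\sqrt z)&-1/\sinh(a_i\sqrt z)\\-1/\sinh(a_i\sqrt z)&\coth(a_i\sqrt z)\end{pmatrix}.
$$

The matrix factor has determinant one. For an end subdomain it is replaced by $\coth(a_i\sqrt z)$. These factors and their inverses differ from the identity by $O(e^{-a\operatorname{Re}\sqrt z})$. If they are all replaced by the identity, the iteration symbol becomes diagonal, with entries

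$$
1-\theta_i\big(\kappa_i^{-1/2}+\kappa_{i+1}^{-1/2}\big)\big(\kappa_i^{1/2}+\kappa_{i+1}^{1/2}\big)=0 .
$$

Hence each row of the true symbol has at most five nonzero entries, and (8.1) applies to each of them. ∎

Both iterations therefore converge once $a\sqrt\nu$ is large enough. If $\xi\ge c$, then $\sqrt\nu\ge c\,\sigma^{-1/4}$, and the contraction factor is at most $C_*\exp(-ca\sigma^{-1/4})$.

On the other hand, $(\phi_N,0)$ is always an eigenvector of $\mathbb L$, with eigenvalue $\tau_N^{-\alpha}/\Gamma(2-\alpha)$. On a uniform or one-sided graded mesh this eigenvalue is at most $C(N/T)^\alpha$, however small $\sigma$ is. This accounts for the saturation observed in [10].

## 9. Conclusions

For unconstrained distributed control of subdiffusion with time-independent self-adjoint diffusion, the forward–backward L1 scheme is solvable on every time mesh. Its stability constant has the order $1/(\lambda_1+\nu)$. One node in each end layer is necessary and sufficient for stability uniform in $\sigma$. For data in $H^4(0,T;L^2(\Omega))$, a both-sided layer-adapted mesh gives the order $2-\alpha$ uniformly in $\sigma$. The same quantity $\nu$ controls the one-dimensional DNWR and NNWR bounds. Our arguments do not cover control constraints or time-dependent diffusion coefficients.
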